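# Logarithmically Many Principal Components Determine a Multi-Axis Gaussian Graphical Model

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Multi-axis graphical models reach million-cell datasets by keeping only a few principal components. The stated justification is that the data are nearly low-rank, which is false for sparse, well-conditioned networks. It has not been known whether the networks survive the truncation.

**Results:** We prove that they do. For bounded-degree, well-conditioned networks on $d$ vertices in total, the top $O(\log d)$ principal components of one data matrix determine both networks, up to an arbitrarily small fraction of errors. Order $\log d$ components are also necessary. The reason is that leading components behave like independent samples from a second Gaussian model, which we identify and show how to invert. Recomposing and thresholding the components, as is done at present, can be inconsistent.

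**Supplementary information:** All proofs are in Appendices A–G.

**Keywords:** Gaussian graphical models, multi-axis models, principal components, random matrices

## 1 Introduction

A multi-axis model describes a data matrix by two conditional dependency networks, one on its rows and one on its columns. In single-cell sequencing these are the gene and cell networks. Andrew et al. (2024) made their method, GmGM, run on a million cells by fitting it to the top $r$ principal components alone.

They justify this step by assuming that the data and the networks are close to low rank. However, in a well-conditioned model for a $p\times n$ matrix, $r$ components explain only a fraction $O(r/\min(p,n))$ of the variance. Their simulations suggest another explanation: with $r$ fixed, accuracy hardly changed as the matrix grew and the explained variance fell. The explanation cannot be that the components estimate eigenvectors of the network.

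**Example 1.** Suppose the network is a union of disjoint edges and its precision matrix has distinct eigenvalues. Any $r$ exact eigenvectors touch at most $2r$ vertices, and say nothing about the remaining edges.

In this paper we show that the *sampling noise* in the leading components carries the whole network. About $\log d$ components are necessary and sufficient, however little variance they explain.

The model is due to Kalaitzis et al. (2013). The statistical guarantees of Greenewald et al. (2019), and the faster solvers of Yoon and Kim (2022) and Lin and Zhang (2024), use the full Gram matrices. Vayer et al. (2023) recover a sparse precision matrix from a small summary, but it is a purpose-built random sketch of independent samples. Segarra et al. (2017) recover graphs from their own eigenvectors, an approach that Example 1 rules out here. To our knowledge, recovery from a truncated singular value decomposition is new even for independent samples.

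On the random matrix side, Borodin and Péché (2008) studied the eigenvalues of the complex version of this model. The function $J$ in Appendix A is the familiar one from the saddle-point analysis of their kernel. For independent samples, the eigenvector overlaps we obtain agree with those of Paul (2007) and Ledoit and Péché (2011). Our Theorem 1 is similar in spirit to the theorem of Backhausz and Szegedy (2019) that approximate eigenvectors of random regular graphs are Gaussian.

## 2 Materials and methods

### 2.1 Notation

The data matrix $X$ is $p\times n$, and $d=p+n$. Its *components* are its singular triples $(\sigma_k,u_k,v_k)$, with $\sigma_1\ge\sigma_2\ge\cdots$. For a set $I$ of $m$ indices, put

$$H_1=\frac1m\sum_{k\in I}\sigma_k^2u_ku_k^T,\qquad H_2=\frac1m\sum_{k\in I}\sigma_k^2v_kv_k^T,\qquad \bar s=\operatorname{tr}H_1=\operatorname{tr}H_2 .$$

We write $\|\cdot\|$ for the Euclidean and operator norms, and identify scalars with multiples of the identity. For $x,y\ge0$, the *parallel sum* is $x:y=xy/(x+y)$, with $0:0=0$.

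### 2.2 The model

The row and column networks are encoded by symmetric matrices $A$ and $B$, and $X$ has density proportional to

$$\exp\left(-\tfrac12\operatorname{tr}[AXX^T]-\tfrac12\operatorname{tr}[BX^TX]\right).$$

Its precision matrix is thus the Kronecker sum of $A$ and $B$. Let $a_1\le\dots\le a_p$ and $b_1\le\dots\le b_n$ be their eigenvalues. The pair $(A-w,B+w)$ gives the same law and the same networks for every real $w$, so we may take $a_1=b_1$.

Independent samples correspond to scalar $B$. Tensors and shared axes fit the model after matricization, with $B$ a Kronecker sum or a direct sum.

### 2.3 Assumptions

**Assumption 1.** $1\le a_i+b_j\le M$ for all $i,j$. Up to scale, this is Assumption A2 of Greenewald et al. (2019). With our normalization, all eigenvalues lie in $[1/2,M]$.

**Assumption 2.** Each row of $A$ and $B$ has at most $\Delta$ nonzero off-diagonal entries.

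The numbers $M$ and $\Delta$ are fixed, and constants $c,C$ may depend on them. We assume nothing about rank, spectral gaps, delocalization or the aspect ratio.

### 2.4 Theory

Let $d\to\infty$ and $r=o(d)$. Call $I\subset\{1,\dots,r\}$ a *band* if its singular values differ by $o(\sqrt d)$. The band may depend on the data, but its size $m$ is deterministic.

**Theorem 1.** *Under Assumption 1, let $I$ be a band and define*

$$w=\frac{\operatorname{tr}[AH_1]-\operatorname{tr}[BH_2]+n-p}{2\bar s},$$

$$q_1(a)=\frac{(a-w)^2}{\bar s}\operatorname{tr}[(a+B)^{-1}H_2],\qquad q_2(b)=\frac{(b+w)^2}{\bar s}\operatorname{tr}[(A+b)^{-1}H_1].$$

*For every deterministic family $\mathcal T$ of $e^{o(md)}$ matrices of bounded operator norm,*

$$\frac1d\max_{T\in\mathcal T}\big|\operatorname{tr}[T\,q_1(A)H_1]-\operatorname{tr}T\big|\to0\quad\text{in probability}.$$

*The same holds for $q_2(B)$ and $H_2$.*

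This is the behaviour one would see if $H_1$ were the sample covariance of $m$ independent Gaussian vectors with precision $q_1(A)$. That precision is not sparse, and it depends on the other network. Nevertheless, the pair $q_1(A),q_2(B)$ can be inverted, which gives our main result.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are a constant $C=C(\varepsilon,M,\Delta)$ and estimators $\hat A,\hat B$ using only the top $r=\lceil C\log d\rceil$ components, with the following property. Under Assumptions 1 and 2, whenever $r\le\min(p,n)$, with probability at least $1-\varepsilon$,*

$$\sum_{i\ne j}(\hat A_{ij}-A_{ij})^2\le\varepsilon p,\qquad \sum_{i\ne j}(\hat B_{ij}-B_{ij})^2\le\varepsilon n .$$

If all edges have strength at least $\kappa$, thresholding at $\kappa/2$ therefore misclassifies at most $2\varepsilon p/\kappa^2$ row pairs and $2\varepsilon n/\kappa^2$ column pairs. The next theorem gives the converse, for every network.

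**Theorem 3.** *Fix $A,B$ satisfying Assumptions 1 and 2, and relabel the rows uniformly at random. Any procedure that sees the top $r\ge1$ components and lists at most $\Delta p$ row pairs finds, in expectation, at most $Crd/\log p$ true edges.*

Taking the rows to be the longer axis, $o(\log d)$ components reveal only $o(p)$ edges.

## 3 Algorithm

Write $x=a-w$ and $y=b+w$. Since $x^2/(x+y)=x-x:y$, the definition of $q_1$ says that $x$ equals $q_1$ plus an average of parallel sums $x:y_j$. Theorem 1 suggests that the weights in this average are $1/(\bar s\,q_2(b_j))$. The algorithm estimates the two precisions and then iterates this relation. Its tuning constants are $K,L,t,\eta$.

**Algorithm 1.**

1. Put $m=K\lceil\log d\rceil$. Split the top $Km$ components into $K$ consecutive groups of size $m$. Let $I$ be the group whose singular values have the smallest range.
2. For $\ell=1,2$, let $\hat Q_\ell$ minimize $\frac12\operatorname{tr}[RH_\ell R]-\operatorname{tr}R$ over symmetric $R$ with absolute row sums at most $L$. Let $\lambda_{\ell j}$ be the positive parts of its eigenvalues.
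3. Starting from $\varphi_1=\varphi_2=0$, perform the following update $t$ times, simultaneously for $\ell=1,2$, where $\ell'$ is the other axis:
$$\varphi_\ell(\lambda)\leftarrow\lambda+\frac1{\bar s}\sum_j\frac{\varphi_\ell(\lambda):\varphi_{\ell'}(\lambda_{\ell'j})}{\lambda_{\ell'j}+\eta},\qquad\lambda\ge0 .$$
4. Set $\varphi_\ell=0$ on negative arguments. Return $\hat A=\varphi_1(\hat Q_1)$ and $\hat B=\varphi_2(\hat Q_2)$.

The loss in step 2 is the Gaussian score matching loss (Hyvärinen, 2005; Zhang and Zou, 2014).

If the aspect ratio exceeds a large constant $\Gamma$, we instead return $\hat Q_\ell$ for the long axis, and estimate the short axis by the search in Appendix E.

## 4 Results

### 4.1 Scalability

Given the components, Algorithm 1 can be run to the required accuracy in $O(rd^2)$ time and $O(rd)$ memory (Appendix F). These are the orders achieved by GmGM. The search for a very short axis is not efficient. The cutoff $\Gamma$ can be made as large as desired, at the price of larger constants.

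### 4.2 Comparison with eigen-recomposition

GmGM thresholds a matrix of the form $\sum_{k\le r}\lambda_ku_ku_k^T$. By Theorem 1, this behaves like a covariance matrix, so it also detects indirect dependence.

**Theorem 4.** *There are models satisfying Assumptions 1 and 2, with $p=n$ and fixed edge weights, for which the following holds. Let $r\to\infty$ with $r=o(d)$, and let $\lambda_k>0$ have bounded ratios. With probability tending to one, every threshold on the absolute entries of $\sum_{k\le r}\lambda_ku_ku_k^T$ misclassifies at least $(1/5-o(1))p$ pairs.*

For these models, the symmetric solution of GmGM's eigenvalue equations has bounded ratios (Appendix G).

## 5 Discussion

Truncating to a few principal components is statistically sound without a low-rank assumption. The number of components plays the role of a sample size, so explained variance is not the relevant criterion for choosing it. What needs to change is the way the components are turned into a graph.

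Our guarantee allows a small fraction of errors, and we have not proved recovery of every edge. The constant in Theorem 2 comes from a compactness argument and is not explicit. Hubs, non-Gaussian data and an efficient estimator for a very short axis remain open. We report no experiments.

## References

- Ajanki, O., Erdős, L. and Krüger, T. (2019). Quadratic vector equations on complex upper half-plane. *Mem. Amer. Math. Soc.* 261.
- Andrew, B., Harris, E. L., Poulter, J. A., Westhead, D. R. and Cutillo, L. (2024). Making multi-axis Gaussian graphical models scalable to millions of cells. arXiv:2407.19892.
- Backhausz, Á. and Szegedy, B. (2019). On the almost eigenvectors of random regular graphs. *Ann. Probab.* 47.
- Bandeira, A. S., Cipolloni, G., Schröder, D. and van Handel, R. (2024). Matrix concentration inequalities and free probability II. arXiv:2406.11453.
- Borodin, A. and Péché, S. (2008). Airy kernel with two sets of parameters in directed percolation and random matrix theory. *J. Stat. Phys.* 132.
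- Drake, D. E. and Hougardy, S. (2003). A simple approximation algorithm for the weighted matching problem. *Inform. Process. Lett.* 85.
- Greenewald, K., Zhou, S. and Hero, A. (2019). Tensor graphical lasso (TeraLasso). *J. R. Stat. Soc. B* 81.
- Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *JMLR* 6.
- Kalaitzis, A., Lafferty, J., Lawrence, N. D. and Zhou, S. (2013). The bigraphical lasso. *ICML*.
- Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Relat. Fields* 151.
- Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121.
- Lin, M. and Zhang, Y. (2024). DNNLasso: scalable graph learning for matrix-variate data. *AISTATS*.
- Mardia, K. V., Kent, J. T. and Laha, A. K. (2016). Score matching estimators for directional distributions. arXiv:1604.08470.
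- Meckes, E. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.
- Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17.
- Segarra, S., Marques, A. G., Mateos, G. and Ribeiro, A. (2017). Network topology inference from spectral templates. *IEEE Trans. Signal Inf. Process. Netw.* 3.
- Shlyakhtenko, D. (1996). Random Gaussian band matrices and freeness with amalgamation. *Int. Math. Res. Not.*
- Vayer, T., Lasalle, E., Gribonval, R. and Gonçalves, P. (2023). Compressive recovery of sparse precision matrices. arXiv:2311.04673.
- Yoon, J. H. and Kim, S. (2022). EiGLasso for scalable sparse Kronecker-sum inverse covariance estimation. *JMLR* 23.
- Zhang, T. and Zou, H. (2014). Sparse precision matrix estimation via lasso penalized D-trace loss. *Biometrika* 101.

## A The largest singular value

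In the eigenbases of $A$ and $B$, the entries of $X$ are independent centred Gaussians with variances $1/(a_i+b_j)$. We use these bases in Appendices A and B. For a measure $g$, write $\rho_g(a)=\int(a+b)^{-1}dg(b)$.

For any two lists $a,b$ with entries in $[1/2,2M]$, define

$$J(z)=\sum_i\frac1{a_i-z}+\sum_j\frac1{b_j+z},\qquad s(a,b)=\min_{-\min b<z<\min a}J(z).$$

On this interval, $J''$ is at least $c$ times the total length of the lists.

**Lemma 1.** *Let $w$ be the minimizer and $s=J(w)$. There are probability vectors $h,g$, viewed as measures on the two lists, such that*

$$s(a_i-w)^2h_i\,\rho_g(a_i)=1,\qquad s(b_j+w)^2g_j\,\rho_h(b_j)=1. \tag{1}$$

*Proof.* By continuity, we may assume each list has distinct entries. The rational function $J-s$ has a zero between consecutive $a_i$, a zero between consecutive $-b_j$, and a double zero at $w$. Counting degrees, these are all its zeros. Group each family of interlacing zeros with its poles and expand in partial fractions:

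$$J(z)-s=s(z-w)^2\sum_i\frac{h_i}{a_i-z}\sum_j\frac{g_j}{b_j+z}.$$

Interlacing makes the weights positive, and the behaviour at infinity makes each family sum to one. Comparing residues gives (1). ∎

Let $\Lambda$ be the infimum, over positive vectors $G,G'$, of the largest of the numbers

$$\frac1{G_i}+\sum_j\frac{G'_j}{a_i+b_j},\qquad \frac1{G'_j}+\sum_i\frac{G_i}{a_i+b_j}. \tag{2}$$

**Lemma 2.** $\Lambda=\sqrt{s(a,b)}$.

*Proof.* Take $G_i=\sqrt s(a_i-w)h_i$ and $G'_j=\sqrt s(b_j+w)g_j$. By (1), every number in (2) equals $\sqrt s$. For arbitrary $G,G'$, average (2) with weights $h/2,g/2$. By the AM–GM inequality and (1), the average is at least $\sum_i\sqrt{h_i\rho_g(a_i)}+\sum_j\sqrt{g_j\rho_h(b_j)}=\sqrt s$. ∎

We use two known results about the Gaussian matrix $Z$ associated with lists of total length at most $d$.

**(K1)** $\big|\mathbb E\|Z\|-\Lambda\big|\le Cd^{1/4}\log^{3/4}d$.

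This is Theorem 1.1 of Bandeira et al. (2024), combined with the formula of Lehner (1999), their equation (1.6). Convexity and sign symmetry reduce Lehner's infimum to diagonal matrices, which gives (2).

**(K2)** Suppose the lists take finitely many fixed values, each with multiplicity asymptotic to a positive multiple of $d$. Then almost surely $\sigma_k(Z)\ge\Lambda-o(\sqrt d)$ whenever $k=o(d)$.

Indeed, the spectral distribution of the symmetric dilation of $Z/\sqrt d$ converges, and the Stieltjes transforms of its blocks solve the Dyson equation (Shlyakhtenko, 1996; Ajanki et al., 2019). At any real $z$ to the right of the limiting support, these transforms are positive. Divided by $\sqrt d$, they make all the numbers in (2) equal to $(z+o(1))\sqrt d$. Hence the support reaches $\lim\Lambda/\sqrt d$.

To *round* a list is to move each entry to the right endpoint of its cell in a partition of mesh $\theta$. If the same standard normals are used, rounding changes $X$ by at most $C\theta\sqrt d$ in operator norm, except with probability $e^{-cd}$.

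## B The spectral profile of a leading component

It suffices to prove almost sure convergence along a subsequence of any given subsequence. We therefore assume that $d$ is strictly increasing and that

$$\frac1d\sum_i\delta_{a_i}\to\mu,\qquad\frac1d\sum_j\delta_{b_j}\to\nu .$$

Partition endpoints will avoid the atoms of $\mu$ and $\nu$. The concentration bounds below fail with summable probabilities and are needed for only countably many parameter values. We fix an outcome on which each holds for large $d$. We may then pass to further subsequences that depend on the outcome.

**Proposition 1.** *Along a further subsequence, there are $\sigma\ge c$, a real $w$, and probability measures $h$ on $[w,\infty)$ and $g$ on $[-w,\infty)$ with the following properties. Put $x=a-w$, $y=b+w$, $q_1=x^2\rho_g$ and $q_2=y^2\rho_h$.*

1. *$\sigma_k/\sqrt d\to\sigma$ for $k\in I$, and*
$$\mu=\sigma^2q_1h,\qquad\nu=\sigma^2q_2g. \tag{3}$$
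2. *For any unit vectors $(c_k)_{k\in I}$, the spectral measures of $u=\sum c_ku_k$ with respect to $A$, and of $v=\sum c_kv_k$ with respect to $B$, converge to $h$ and $g$.*
3. *For every $\delta>0$, $\limsup\sigma_{\lceil\delta d\rceil}/\sqrt d<\sigma$. Singular values beyond the rank are zero.*

*Proof.* Steps 1–4 assume that $\mu$ and $\nu$ are both nonzero. Fix $k\in I$.

**Step 1: constructing the limit.** Let $a_i'=\max(a_i,\min\operatorname{supp}\mu)$, and define $b'$ likewise. We claim that

$$s(a',b')\le\sigma_k^2+o(d). \tag{4}$$

Take a partition of small mesh $\theta$. Discard the $o(d)$ rows and columns in cells of limiting mass zero, and round the others to lists $\tilde a,\tilde b$. By interlacing and (K2), $s(\tilde a,\tilde b)\le\sigma_k^2+C\theta d$.

Let $z$ be the minimizer for the rounded lists, let $z_0$ be the midpoint of $(-b_1',a_1')$, and put $z'=(1-4\theta)z+4\theta z_0$. For retained rows,

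$$a_i'-z'\ge(1-4\theta)(\tilde a_i-z)+\theta .$$

For discarded rows, $a_i'\ge\min\tilde a-\theta$, so $a_i'-z'\ge\theta$. The columns are treated in the same way. Evaluating at $z'$ gives $s(a',b')\le s(\tilde a,\tilde b)/(1-4\theta)+o(d)$. Letting $\theta\to0$ proves (4).

By (K1), also $\sigma_k^2\le s(a,b)+o(d)$. Some linear interpolation $(a^*,b^*)$ between $(a,b)$ and $(a',b')$ therefore has $s(a^*,b^*)=\sigma_k^2+o(d)$. These lists dominate $a,b$ entrywise and have the same limits $\mu,\nu$. Apply Lemma 1 to them and take limits. This gives $\sigma,w,h,g$ and part 1.

Since $a_1+b_1\ge1$, we may assume by symmetry that $\liminf(b_1+w)\ge1/2$.

**Step 2: a variational inequality.** Suppose unit vectors $u,v$ have limiting spectral measures $\hat h,\hat g$, with $\hat h$ supported on $[w,\infty)$. We claim that

$$\limsup u^TXv/\sqrt d\le\sigma,\quad\text{with equality only if }(\hat h,\hat g)=(h,g). \tag{5}$$

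Round both lists. Let $p_P$ be the number of rows in cell $P$, and let $S_{PP'}$ be the block variances. Prescribe the norms of all the blocks $u_P,v_{P'}$. The Sudakov–Fernique inequality bounds the expected maximum of $u^T\tilde Xv$ by

$$\sum_P\|u_P\|\Big(p_P\sum_{P'}S_{PP'}\|v_{P'}\|^2\Big)^{1/2}$$

plus the corresponding column term. Gaussian concentration and a finite net of block norms make this bound uniform, up to $o(\sqrt d)$. Apply AM–GM and let the mesh tend to zero. For all positive continuous $F,F'$, we obtain

$$2\limsup\frac{u^TXv}{\sqrt d}\le\int F\,d\hat h+\int\frac{\rho_{\hat g}}F\,d\mu+\int F'\,d\hat g+\int\frac{\rho_{\hat h}}{F'}\,d\nu .$$

Take $F=\sigma e^{\phi}(|x|\rho_g+\eta)$ and $F'=\sigma e^{\psi}(|y|\rho_h+\eta)$, with $\phi,\psi$ continuous, and let $\eta\downarrow0$. By (3), the right side becomes

$$\sigma\int x\big(e^{\phi}\rho_g\,d\hat h+e^{-\phi}\rho_{\hat g}\,dh\big)+\sigma\int y\big(e^{\psi}\rho_h\,d\hat g+e^{-\psi}\rho_{\hat h}\,dg\big).$$

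At $\phi=\psi=0$ this equals $2\sigma$, because $x+y=a+b$. This proves the inequality.

In the case of equality, the first variations in $\phi$ and $\psi$ vanish:

$$x\rho_g\hat h=x\rho_{\hat g}h,\qquad y\rho_h\hat g=y\rho_{\hat h}g .$$

Since $y\ge1/2$, we have $\rho_h\hat g=\rho_{\hat h}g$. Integrating shows that $\rho_g\hat h$ and $\rho_{\hat g}h$ have the same total mass. They agree away from $x=0$, so they agree everywhere. Thus

$$\frac{d\hat h}{dh}=\frac{\rho_{\hat g}}{\rho_g},\qquad\frac{d\hat g}{dg}=\frac{\rho_{\hat h}}{\rho_h}.$$

Both ratios are continuous. Each value of the first is an average of the second against a measure equivalent to $g$, and conversely with $h$. Their maxima on the respective supports are therefore equal, and this forces the second ratio to be constant on $\operatorname{supp}g$. Hence $\hat g=g$ and $\hat h=h$.

**Step 3: larger outliers carry no mass.** Now take $u,v$ as in part 2, with limit points $\hat h,\hat g$. Since $I$ is a band,

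$$\|Xv-\sigma\sqrt d\,u\|+\|X^Tu-\sigma\sqrt d\,v\|=o(\sqrt d).$$

By (5), it suffices to show that $\hat h((-\infty,w))=0$. Suppose otherwise.

Let $N=\{i:a_i<w\}$. By (3), $\mu((-\infty,w])=0$, so $|N|=o(d)$. Put $e=u_N/\|u_N\|$. Then $\|u_N\|$ is bounded below, and $\bar a=\sum e_i^2a_i\le w-2\eta$ for some $\eta>0$. Let $Z$ be $X$ with the rows in $N$ replaced by the single first row $e^TX_N$. By Step 2, the other rows of $Z$ form a matrix of norm at most $(\sigma+o(1))\sqrt d$.

For deterministic $N$ and $e$, the new row has variances at least $1/(\bar a+b_j)$, by Jensen's inequality. Let $J_Z$ be the function $J$ for the lists $(\bar a,(a_i)_{i\notin N})$ and $b$, and let $J^*$ be the one for $(a^*,b^*)$. For $-b_1<z<\bar a$, strong convexity gives

$$J_Z(z)\ge J^*(z)-|N|/\eta\ge(\sigma^2+c\eta^2-o(1))d .$$

Expected norms increase with the variances. By (K1) and concentration, $\|Z\|\ge(\sigma+c')\sqrt d$ for some $c'>0$. This also holds for our data-dependent $N$ and $e$, because $N$ is an initial segment of length $o(d)$ and a fixed-mesh net for $e$ has size $e^{o(d)}$.

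Let $W$ be the symmetric dilation of $Z/\sqrt d$, minus $\sigma$. The vector $z=(\|u_N\|,u_{N^c},v)$ satisfies $\|Wz\|\to0$. Let $z'$ be a unit top eigenvector of $W$, and put $z''=z_1z'-z'_1z$. Then

$$z''^TWz''\ge c'z_1^2-o(1).$$

But $z''_1=0$, so the left side is at most $o(1)$. Hence $z_1=\|u_N\|\to0$, a contradiction. This proves part 2.

**Step 4: the gap.** Equation (3) gives $\int d\mu/x+\int d\nu/y=\sigma^2$. Delete the first $\lfloor\delta d/3\rfloor$ rows and columns. If no matrix remains, part 3 is immediate. Otherwise $x$ and $y$ are bounded below on the remaining lists, so their $J(w)/d$ converges to the same integrals with positive mass removed. This limit is less than $\sigma^2$. Part 3 follows from (K1) and interlacing.

**Step 5: one negligible axis.** Suppose $\nu=0$; the case $\mu=0$ is symmetric. Bernstein's inequality and a net in $\mathbb R^n$ give, for continuous $\phi$,

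$$\Big\|X^T\phi(A)X-\sum_i\phi(a_i)(a_i+B)^{-1}\Big\|=o(d).$$

Take $\phi=1$. The function $b\mapsto\sum_i(a_i+b)^{-1}$ has slope at most $-cd$, so Weyl's inequality gives $\|(B-b_k)v\|\to0$. Put $w=-\lim b_k$ and $g=\delta_{-w}$. General $\phi$ then gives $h=\mu/(\sigma^2x)$. Parts 1 and 2 follow, with $q_1=x$. Part 3 holds because $X$ has rank $o(d)$. ∎

## C Leading components behave like samples

*Proof of Theorem 1.* Subtracting the total masses in (3) gives

$$\mu(\mathbb R)-\nu(\mathbb R)=\sigma^2\Big(\int a\,dh-\int b\,dg-2w\Big).$$

By Proposition 1, the $w$ and $q_\ell$ of the theorem therefore converge, uniformly, to those of the proposition. We work with the limits.

Let $Y$ have columns $\sigma_ku_k$, $k\in I$, so that $H_1=YY^T/m$. Fix small numbers $\eta,\epsilon,\delta,\theta$, chosen in that order. In a partition of mesh $\theta$, let $\mathcal O$ consist of the cells with positive $\mu$-mass at distance more than $\eta$ from $w$. Write $\Pi_P$ for the spectral projector of $A$ on a cell $P$, and $p_P$ for its rank. By Proposition 1, for $P\in\mathcal O$,

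$$\frac{\|\Pi_PY\|^2}{p_P}\ \text{ and }\ \frac{\operatorname{tr}[\Pi_PH_1]}{p_P}\ \longrightarrow\ \frac1{\mu(P)}\int_P\frac{d\mu}{q_1}<\beta:=\frac{3M}{\eta^2}. \tag{6}$$

Round only the eigenvalues of $A$, obtaining $\tilde X$. Let $E$ be the span of its top $\lceil\delta d\rceil$ left singular vectors, or its column space if that is smaller. By part 3 of Proposition 1 and the Davis–Kahan theorem, for small $\theta$ the matrix $Y$ belongs to

$$\mathcal Y(\tilde X)=\Big\{Y':\ \|Y'\|\le2\sqrt d,\ \ \|\Pi_{E^\perp}Y'\|\le\epsilon\sqrt d,\ \ \|\Pi_PY'\|^2\le\beta p_P\ \ (P\in\mathcal O)\Big\}.$$

This set contains a $4\epsilon\sqrt d$-net, in operator norm, of size at most $(C/\epsilon)^{2\delta dm}$. Define

$$\Phi_T(Y')=\frac1{md}\sum_{P\in\mathcal O}\Big(\operatorname{tr}[Y'^TT\Pi_PY']-\frac{\operatorname{tr}[T\Pi_P]}{p_P}\|\Pi_PY'\|_F^2\Big).$$

Let $\Theta$ act by independent Haar rotations $\Theta_P\in SO(p_P)$ on the cells of $\mathcal O$, and as the identity elsewhere. Then $\Theta\tilde X$ has the law of $\tilde X$, and $\mathcal Y(\Theta\tilde X)=\Theta\mathcal Y(\tilde X)$.

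Fix $\tilde X$ and $Y'\in\mathcal Y(\tilde X)$. The function $\Theta\mapsto\Phi_T(\Theta Y')$ has mean zero. It is $C\sqrt{\beta/(md)}$-Lipschitz for the metric $(\sum_Pp_P\|\Theta_P-\Theta'_P\|_F^2)^{1/2}$. Haar measure on $SO(k)$ has log-Sobolev constant $O(1/k)$ (Meckes, 2019, Chapter 5), so tensorization gives

$$\mathbb P\big(|\Phi_T(\Theta Y')|>\epsilon\big)\le2e^{-c\epsilon^2md/\beta}.$$

For small $\delta$, this survives a union bound over the net and $\mathcal T$. Hence $\max_T|\Phi_T(Y)|\le C\epsilon$ for large $d$.

The same argument applies to the family $\{T\phi(A)\}$ for each rational polynomial $\phi$. By approximation, it applies to $\{Tq_1(A)\}$. With $\Pi=\sum_{P\in\mathcal O}\Pi_P$, equation (6) now gives

$$\big|\operatorname{tr}[Tq_1(A)\Pi H_1]-\operatorname{tr}[T\Pi]\big|\le C(\epsilon+\theta/\eta^2)d .$$

By (3), the cells outside $\mathcal O$ have total $\mu$-mass $O(\eta^2)$, and $\int q_1^2\,dh$ over them is $O(\eta^4)$. By Cauchy–Schwarz, removing $\Pi$ changes each trace by $O(\eta^2d)$. Letting the parameters tend to zero completes the proof. The second axis is symmetric. ∎

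## D Recovering the networks

Here and in Appendix E, we take a sequence of models with $K\to\infty$ and $K^2m\le\min(p,n)$. Step 1 of the algorithm selects a band, since the range of its singular values is at most $\sigma_1/K$. Also $m/\log d\to\infty$. We keep the conventions of Appendix B, and write $Q_1=q_1(A)$ and $Q_2=q_2(B)$.

**Lemma 3.** *For each $\epsilon>0$ there is $L=L(\epsilon,M,\Delta)$ such that eventually $\|\hat Q_\ell-Q_\ell\|_F^2\le C\epsilon^2d$. The constant $C$ does not depend on $L$.*

*Proof.* Drop the subscript $\ell$. A matrix with absolute row and column sums at most one is a convex combination of signed permutation matrices. There are $e^{o(md)}$ of these. Put $D=R-Q$. Theorem 1, applied to products of signed permutations and polynomials in $A$ or $B$, gives

$$\operatorname{tr}[TQH]=\operatorname{tr}T+o(d)\qquad\text{for }T\in\{D,\ D^2,\ QD^2\}, \tag{7}$$

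uniformly over feasible $R$. By the case $T=D$, the loss at $R$ minus the loss at $Q$ is $\frac12\operatorname{tr}[DHD]+o(d)$.

The functions $q_\ell$ are uniformly bounded and Lipschitz. They are therefore within $\epsilon$ of polynomials whose degrees and coefficients are bounded in terms of $\epsilon$ and $M$. By Assumption 2, some feasible $R$ then has $\|R-Q\|\le\epsilon$, provided $L$ is large enough. Since $\operatorname{tr}H\le Cd$, the minimizer satisfies $\operatorname{tr}[DHD]\le C\epsilon^2d$.

The other two cases of (7) and Cauchy–Schwarz give

$$\|D\|_F^2\le\operatorname{tr}[DHD]^{1/2}\operatorname{tr}[QD^2QH]^{1/2}+o(d)\le C\epsilon\sqrt d\,\|D\|_F+o(d).\qquad∎$$

**Lemma 4.** *For each $\varepsilon>0$ there are $t,\eta,L$, depending only on $\varepsilon,M,\Delta$, such that eventually*

$$\|\hat A-(A-w)\|_F^2+\|\hat B-(B+w)\|_F^2\le\varepsilon d .$$

*Proof.* First run step 3 with the limiting spectra of $Q_1,Q_2$. After $t$ updates, write $x_t=\varphi_1(q_1)$ on $\operatorname{supp}h$ and $y_t=\varphi_2(q_2)$ on $\operatorname{supp}g$. By (3) and the definition of $q_1$,

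$$x_{t+1}=q_1+\int(x_t:y_t)\frac{q_2}{q_2+\eta}\,dg,\qquad x=q_1+\int(x:y)\,dg,$$

and symmetrically for $y$. The parallel sum is increasing and homogeneous, and $(x+e):(y+e)\le x:y+e$ for $e\ge0$. Induction gives $x_t\le x$ and $y_t\le y$.

Fix $\gamma\in(0,1)$, and put $\alpha_t=1-(1-\gamma/2M)^t$ and $e_t=\gamma+t\sqrt{M\eta}$. We claim that

$$x_t\ge\alpha_tx-e_t,\qquad y_t\ge\alpha_ty-e_t .$$

This holds at $t=0$. Since $q_2\ge y^2/2M$, we have $y\eta/(q_2+\eta)\le\sqrt{M\eta}$. The induction hypothesis therefore yields

$$x_{t+1}\ge q_1+\alpha_t(x-q_1)-e_{t+1}.$$

If $x\ge\gamma$, then $q_1\ge\gamma x/2M$, and the claim follows. If $x<\gamma$, it is trivial. Choosing $\gamma$, then $t$, then $\eta$ makes $x-x_t$ and $y-y_t$ uniformly as small as we wish.

It remains to replace the limiting spectra by the estimated ones. For fixed $t$ and $\eta$, induction shows that the functions $\varphi_\ell$ vanish at zero and are $C(t,\eta)$-Lipschitz. Each summand in step 3 is also $C(t,\eta)$-Lipschitz in $\lambda_{\ell'j}$. These constants do not depend on $L$. By Lemma 3 and the Hoffman–Wielandt inequality, the replacement changes $\varphi_\ell$ by at most $C(t,\eta)\epsilon$.

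Finally, a Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Taking $\epsilon$ small in Lemma 3 completes the proof. ∎

## E A very short axis

Lemma 4 says nothing about an axis of length $o(d)$. Suppose that $\tau=\sqrt{p/n}\to0$. Let $S=XX^T$ and $f(a)=\sum_j(a+b_j)^{-1}$. Bernstein's inequality and a net give $\|S-f(A)\|\le Cn\tau$, except with probability $e^{-cp}$. Since $f'\le-cn$, Weyl's inequality gives, for $k\in I$ and some $C_0=C_0(M)$,

$$\|(A-a_k)u_k\|\le C_0\tau,\qquad|a_k-w|\le C_0(\tau+1/K). \tag{8}$$

Here we take $w=a_{\min I}$. By Step 5 of Proposition 1, this agrees in the limit with the earlier $w$, and $q_2(b)=b+w$. So $\hat Q_2$ already estimates $B+w$.

Let $y_j$ be the eigenvalues of $\hat Q_2$, clipped to $[1,M]$, and define

$$\chi(x)=\frac1n\sum_j\Big(\frac1{y_j}-\frac1{\max(y_j+x,1)}\Big).$$

A *candidate* consists of a symmetric matrix $R$ and shifts $(\omega_k)_{k\in I}$ such that:

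- $R$ satisfies Assumption 2, has norm at most $M$, and has at most $Km$ negative eigenvalues;
- $|\omega_k|\le C_0(\tau+1/K)$ and $\|(R-\omega_k)u_k\|\le C_0\tau$.

Put $P_k=\chi(R)(R-\omega_k)$. The estimator $\hat A$ is the matrix $R$ of a candidate minimizing

$$\sum_{k\in I}\Big(\frac n2\|P_ku_k\|^2-\operatorname{tr}P_k\Big),$$

or zero if there is no candidate. By (8), $R=A-w$ with $\omega_k=a_k-w$ is a candidate. Call its matrices $P_k^*$.

The next lemma is a tail bound for the integration by parts behind score matching on manifolds (Mardia et al., 2016). Write $\zeta_k=(\sigma_k^2-S)Au_k$.

**Lemma 5.** *Condition on $X^TX$, with $\sigma_1^2\le Cn$. For fixed matrices $T_k$ of norm at most $C$, let*

$$\mathcal Z=\sum_{k\in I}\big(\operatorname{tr}T_k-p\,u_k^TT_ku_k-\langle T_ku_k,\zeta_k\rangle\big).$$

*For $\epsilon\in(0,1)$, consider the event that $|\mathcal Z|\ge\epsilon mp$ while $\|T_ku_k\|\le C\tau$ and $\|\zeta_k\|\le Cn\tau$ for all $k\in I$. Its probability is at most $2e^{-c\epsilon^2mp}$.*

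*Proof.* The matrix $O$ of all left singular vectors has conditional density proportional to $e^{-\operatorname{tr}[AS]/2}$ with respect to Haar measure. Consider the flow $\dot O=\Omega O$, where

$$\Omega=\sum_{k\in I}\big(T_ku_ku_k^T-u_ku_k^TT_k^T\big).$$

Its Haar divergence is $\sum_k(\operatorname{tr}T_k-p\,u_k^TT_ku_k)$. The derivative of $\operatorname{tr}[AS]/2$ along it is $\sum_k\langle T_ku_k,\zeta_k\rangle$. Its divergence with respect to the conditional law is therefore $\mathcal Z$.

Let $\Xi$ and $Z$ have columns $T_ku_k$ and $\zeta_k$. Along the flow,

$$\|\Omega\|_F\le2\|\Xi\|_F,\qquad\|\dot\Xi\|_F\le C\|\Omega\|_F,\qquad\|\dot Z\|_F\le Cn\|\Omega\|_F .$$

Starting in the event, Grönwall's inequality gives $\|\Xi\|_F\le C\tau\sqrt m$ and $\|Z\|_F\le Cn\tau\sqrt m$ for unit time in either direction. Hence $|\dot{\mathcal Z}|\le Cmp$.

By Liouville's formula, flowing for time $c\epsilon$ multiplies the probability of the part of the event where $\mathcal Z>0$ by at least $e^{c\epsilon^2mp}$. The result is at most one. Reversing time handles $\mathcal Z<0$. ∎

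**Lemma 6.** *With $L=L(\epsilon,M,\Delta)$ from Lemma 3, eventually $\|\hat A-(A-w)\|_F^2\le C\epsilon^{1/4}p$.*

*Proof.* Lemma 3 gives $\|n\chi(A-w)-f(w)+f(A)\|\le C\epsilon n$. Since $\zeta_k=(\sigma_k^2-S)(A-a_k)u_k$, equation (8) implies

$$\|\zeta_k-nP_k^*u_k\|\le C\epsilon n\tau .$$

For any candidate, put $D_k=P_k-P_k^*$, so that $\|D_ku_k\|\le C\tau$. Both $I$ and $\chi$ are functions of $X^TX$. The bounded sparse matrices $R$ and the shifts have a $1/n$-net, in Frobenius norm, of size $e^{O(p\log n)}=e^{o(mp)}$. Lemma 5 therefore gives, uniformly over candidates,

$$\Big|\sum_k\big(\operatorname{tr}T_k-n\langle T_ku_k,P_k^*u_k\rangle\big)\Big|\le C\epsilon mp\qquad\text{for }T_k=D_k\text{ and for }T_k=D_k^2 .$$

The first case and optimality give $n\sum_k\|D_ku_k\|^2\le C\epsilon mp$. The second case and Cauchy–Schwarz then give $\sum_k\|D_k\|_F^2\le C\sqrt\epsilon\,mp$. The shifts tend to zero, so

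$$\|\hat A\chi(\hat A)-(A-w)\chi(A-w)\|_F^2\le C\sqrt\epsilon\,p .$$

Both $\hat A$ and $A-w$ have $o(p)$ negative eigenvalues, so we may replace them by their positive parts. On $[0,M]$ we have $|x\chi(x)-x'\chi(x')|\ge c(x-x')^2$. Expanding in the two eigenbases and applying Jensen's inequality proves the lemma. ∎

*Proof of Theorem 2.* Choose $\epsilon$ small in Lemmas 3 and 6. There are then $\Gamma$ and $K_0$ such that the estimator of this appendix succeeds with probability at least $1-\varepsilon$ whenever the aspect ratio exceeds $\Gamma$, $K\ge K_0$ and $K^2m\le\min(p,n)$. Otherwise, a sequence of counterexamples would contradict those lemmas.

For aspect ratios at most $\Gamma$, apply Lemma 4 with accuracy $\varepsilon/(1+\Gamma)$. The same argument shows that Algorithm 1 succeeds for all sufficiently large $K$. Fix one $K$ that works in both cases, and take $C=2K^3$. ∎

## F Computational complexity

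The proof of Lemma 3 needs only a symmetric $\hat Q_\ell$ with row sums $O(L)$ whose loss is at most the constrained minimum plus $\epsilon^2d$. Frank–Wolfe steps provide one.

Each entry of the gradient $\nabla=(RH+HR)/2-1$ can be computed in $O(m)$ time from $Y$ and $RY$. The path-growing algorithm of Drake and Hougardy (2003) finds a matching with at least half the maximum weight, for the weights $|\nabla_{ij}|$. It reads $O(d^2)$ entries and needs $O(d)$ working memory. Let $P$ equal $-\operatorname{sign}\nabla$ on this matching and on the diagonal, and zero elsewhere.

A fractional matching weighs at most $3/2$ times the best matching. Hence $\langle\nabla,3LP\rangle\le\langle\nabla,R'\rangle$ for every feasible $R'$. Moving toward $3LP$ with step size $2/(j+2)$ gives excess loss $O(L^2d/j)$ after $j$ steps. A bounded number of steps suffices, and the result has $O(1)$ nonzero entries per row.

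Steps 3 and 4 use only traces and values of uniformly Lipschitz functions of $\hat Q_\ell$. Polynomials of bounded degree approximate these functions to any fixed accuracy, at cost $O(d)$. The total is $O(md^2)$ time and $O(md)$ memory, beyond storing the components.

## G The negative results

*Proof of Theorem 3.* The law of $X^TX$ does not depend on the relabelling. Given $X^TX$, write $X=OX_0$ with $X_0$ fixed and $O$ orthogonal. The density of $O$ with respect to Haar measure is proportional to $e^{-\operatorname{tr}[AXX^T]/2}$, where $A$ is now the relabelled matrix.

Any two orthonormal $r$-frames are related by an orthogonal $O'$ with $\operatorname{rank}(O'-1)\le2r$. Applying $O'$ changes the exponent by at most $4Mr\sigma_1^2$. The density of $(u_1,\dots,u_r)$ relative to a uniform frame is therefore at most $e^{4Mr\sigma_1^2}$. Thus the joint law of the relabelling and the components has Kullback–Leibler divergence at most $Crd$ from a law $\mathbb P_0$ under which they are independent.

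Split the graph into $\Delta+1$ matchings, and let $N$ count the listed edges of one of them. Under $\mathbb P_0$, any $j$ of its edges are all listed with probability at most $(2\Delta p)^j/(p/e)^{2j}$. Hence

$$\mathbb E_0\,p^N\le\sum_j\frac{(p/2)^j}{j!}\,p^j\Big(\frac{2e^2\Delta}p\Big)^j=e^{e^2\Delta p}.$$

The Donsker–Varadhan inequality gives $\mathbb E[N]\log p\le Crd+e^2\Delta p$. Summing over the matchings completes the proof. ∎

*Proof of Theorem 4.* Let $B$ be the identity, and let $A$ consist of $p/5$ identical blocks. Each block has diagonal $2$, a path $1$–$2$–$3$ with weights $-1/2$, and an edge $4$–$5$ with weight $-10^{-4}$. By (K1) and (K2), every subset of $\{1,\dots,r\}$ is a band. In the limit, $-1<w<2-1/\sqrt2$ and

$$Q_1^{-1}=(A-w)^{-1}+(1+w)(A-w)^{-2}.$$

The Neumann series of $(A-w)^{-1}$ has nonnegative terms, so $(Q_1^{-1})_{13}\ge\frac14(2-w)^{-3}\ge1/108$. The mean value theorem gives $|(Q_1^{-1})_{45}|\le16\cdot10^{-4}$, which is smaller.

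Up to a positive factor, $\sum_k\lambda_ku_ku_k^T$ is a convex combination of matrices $H_1$ from bands of size $m=\lfloor cr\rfloor$. Apply Theorem 1 with $T=PQ_1^{-1}$, where $P$ ranges over the $e^{O(d)}$ sign patterns on the $(1,3)$ and $(4,5)$ positions of the blocks. The theorem is uniform over bands, since the band may be chosen adversarially. The total absolute error at these positions is therefore $o(d)$. Any threshold either misses all but $o(d)$ of the edges $4$–$5$, or accepts all but $o(d)$ of the non-edges $1$–$3$. ∎

With $r$ components on each axis, the symmetric solution of GmGM's eigenvalue equations satisfies $\sum_l(\lambda_k+\lambda_l)^{-1}=\sigma_k^2$. Comparing the equations for the smallest and largest $\lambda_k$ gives

$$\frac{2\lambda_{\max}}{\lambda_{\max}+\lambda_{\min}}\le\frac{\sigma_1^2}{\sigma_r^2}\to1 .$$

Its ratios are thus bounded, and Theorem 4 applies to it.
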